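# WHEN IS A WEIGHTED VOTE A POSTERIOR PROBABILITY?

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1–INTRODUCTION.

2–VOTES AND POSTERIOR PROBABILITIES. 2.1 Definitions. 2.2 Entire posterior probabilities.

3–THE NORMAL MODEL. 3.1 Weightings and priors. 3.2 Admissible votes. 3.3 Other families on the line.

4–GAMMA MODELS. 4.1 One pair of hypotheses. 4.2 All one-sided hypotheses. 4.3 Examples.

ANNEX. BIBLIOGRAPHY.

## 1–INTRODUCTION.

A choice between two one-sided hypotheses can be supported by a probability on the two decisions. The Bayesian obtains this probability from a prior. Morel obtains it by making "experts" vote (cf. [Mor.]). Each parameter value yields a vote, which is a p-value computed at that value. Outside information enters through a weighting, by which the votes are averaged. The result is also a one-sided prior predictive p-value (cf. [Box]).

Morel stresses that a weighting does not act like a prior. Yet for the laws $N(\theta,1)$ he finds that the vote weighted by $N(0,s^2)$ is exactly the posterior probability of $\theta>0$ under the prior $N(0,1/s^2)$ (cf. [Mor.], §5.1). Is this one instance of a general correspondence? We ask which weighted votes are posterior probabilities, and for which priors.

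In the normal model there are no other instances, apart from shifted and degenerate normal weightings. Agreement on a single hypothesis forces both the weighting and the prior to be Gaussian. The reason is analytic. A weighted vote is an entire function of the observation, and we prove that a nonconstant posterior probability of a half-line is entire of finite order only when the posterior is normal.

This has three consequences.

- A weighted vote is admissible under squared error if and only if its weighting is normal.
- The prior $N(0,1)$ is the only one under which $P(\theta>0\mid X)$ is uniformly distributed. Van Zwet conjectured this (cf. [Zwe.], §2.3), and we know of no earlier proof.
- Among exponential families whose density is entire of finite order, only the normal family has a vote that is a posterior probability.

The gamma models behave in the opposite way. Every weighted vote is a posterior probability if and only if the shape is at most 1. We also determine the priors whose whole posterior distribution function consists of votes. For exponential observations these priors correspond to the potential measures of subordinators, and the weightings are the laws of the positions at first passage.

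The closest earlier result is Lindley's: among continuous exponential families, the fiducial distribution is a posterior only in the normal and gamma cases (cf. [Lin.], and [VerM] for extensions). It concerns unweighted votes and requires agreement at every threshold. For a single threshold, [CasB] compares the p-value with bounds on posterior probabilities, and [HwaC] proves that the normal p-value is admissible. The normal law has also been characterized by a linear posterior median (cf. [LetM], [BarD]) and by analyticity of the minimum mean square error (cf. [Zha.]). The median characterizations use a threshold that moves with the observation, whereas ours stays fixed. Our analytic result extends Marcinkiewicz's theorem (cf. [Mar.]), and one step of its proof is the classical argument for that theorem.

Discrete models and nuisance parameters are not treated here.

## 2–VOTES AND POSTERIOR PROBABILITIES.

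### 2.1 DEFINITIONS.

The observation $X$ has Lebesgue density $q(x)e^{\theta x-k(\theta)}$, where $\theta$ runs over the natural parameter interval $\Theta$. Its law is $P_\theta$ and its distribution function is $F_\theta$. The hypotheses are $\theta\le c$ and $\theta>c$.

Under $P_w$, the vote of the experts in favour of $\theta>c$ is $F_w(x)$ (cf. [Mor.], Proposition 4.3.1). We need nothing else about experts.

**Definition 2.1.1**

> A *weighting* is a probability $\Lambda$ on $\Theta$. The corresponding *weighted vote* in favour of $\theta>c$ is
> $$V_\Lambda(x)=\int F_w(x)\,\Lambda(dw).$$

**Definition 2.1.2**

> A *prior* is a nonzero positive measure $\Pi$ on $\Theta$, possibly infinite, such that $\nu=e^{-k}\Pi$ satisfies $\int e^{\theta x}\nu(d\theta)<\infty$ for all $x$ interior to the convex hull of the support of $q$. The *posterior probability* of $\theta>c$ is
> $$h_\Pi(x)=\int_{\theta>c}e^{\theta x}\,\nu(d\theta)\Big/\int e^{\theta x}\,\nu(d\theta).$$

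We study the equation $V_\Lambda=h_\Pi$. Translating $\nu$ and $c$ together does not change the ratio $h_\Pi$, so in the next paragraph we take $c=0$.

### 2.2 ENTIRE POSTERIOR PROBABILITIES.

An entire function $f$ has finite order if $|f(z)|\le e^{|z|^N}$ for some $N$ and all large $|z|$. Put
$$m(r,f)=\frac1{2\pi}\int_0^{2\pi}\log^+|f(re^{it})|\,dt.$$
We use Hadamard's factorization and four classical facts (cf. [Hay.], Chapters 1–2, and [Tit.], Chapter VIII).

- **(A)** If $f\not\equiv0$ is entire of finite order, then $m(r,f'/f)=O(\log r)$. This is the lemma on the logarithmic derivative.
- **(B)** If $f$ is entire and $m(r,f)=O(\log r)$, then $f$ is a polynomial.
- **(C)** Finite order is preserved by products, derivatives, primitives, and quotients that are entire.
- **(D)** If $f\not\equiv0$ is entire of finite order, there is an $N$ such that $|f(z)|\ge e^{-|z|^N}$ for large $|z|$ outside a family of discs whose radii have a finite sum.

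We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Proposition 2.2.1**

> Let $\nu_-$ and $\nu_+$ be positive measures, not both zero, carried by $(-\infty,0]$ and $[0,\infty)$. Assume that $L_\pm(x)=\int e^{\theta x}\nu_\pm(d\theta)$ is finite for all real $x$. Suppose that
> $$h=\frac{L_+}{L_++L_-}$$
> is not constant and extends to an entire function of finite order.
>
> Then $\nu_++\nu_-$ is proportional to a law $N(\mu,\alpha^2)$ with $\alpha>0$, and $h(x)=\Phi(\alpha x+\mu/\alpha)$.

Marcinkiewicz's theorem states that if the Laplace transform of a positive measure is the exponential of a polynomial, that polynomial has degree at most 2. It does not apply directly here. The denominator of $h$ could have infinitely many zeros, all cancelled by zeros of the numerator. Part I of the proof excludes this.

**Proof**

Put $L=L_++L_-$. The functions $L_\pm$ and $L$ are entire, and $|L(z)|\le L(\operatorname{Re}z)$.

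Since $h$ is not constant, neither measure is zero, so $0<h<1$ on $\mathbb R$. On $\mathbb R$ the function $L_+$ is nondecreasing and $L_-$ is nonincreasing, so $h'\ge0$ there.

The identities $L_+=hL$ and $L_-=(1-h)L$ extend to $\mathbb C$. Hence the entire function $W=h'L$, which is not identically zero, has two expressions:
$$W=L_+\,\frac{h'}{h}=L_-\,\frac{h'}{1-h}.\tag{1}$$

*I. $W$ is a polynomial.*

We have $|L_+(z)|\le L(0)$ when $\operatorname{Re}z\le0$, and $|L_-(z)|\le L(0)$ when $\operatorname{Re}z\ge0$. Use the first expression in (1) on the left half-plane and the second on the right half-plane. This gives
$$m(r,W)\le\log^+L(0)+m\Big(r,\frac{h'}{h}\Big)+m\Big(r,\frac{h'}{1-h}\Big).$$
By (A), applied to $h$ and to $1-h$, the right side is $O(\log r)$. By (B), $W$ is a polynomial.

*II. $h'=Pe^{-Q}$ and $L=Re^{Q}$, with real polynomials $P,R,Q$ and $\deg Q=2$.*

By part I, $h'$ has finitely many zeros. It has finite order and is real on $\mathbb R$, so Hadamard's factorization gives $h'=Pe^{-Q}$ with real polynomials $P$ and $Q$. Then $L=Re^Q$, where $R=W/P$ is rational and entire, hence a polynomial.

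Since $h'$ is integrable on $\mathbb R$, the polynomial $Q$ has even degree $n\ge2$ and leading coefficient $a>0$. Take $z=re^{2\pi i/n}$ and let $r\to\infty$. Then
$$\log|L(z)|=ar^n+o(r^n),\qquad \log L(\operatorname{Re}z)\le ar^n\cos^n(2\pi/n)+o(r^n).$$
The inequality $|L(z)|\le L(\operatorname{Re}z)$ forces $|\cos(2\pi/n)|=1$. Thus $n=2$.

*III. $W$ is constant.*

As $x\to-\infty$, l'Hôpital's rule gives
$$h(x)\ge\int_{-\infty}^xP(t)e^{-Q(t)}\,dt\sim\frac{h'(x)}{|Q'(x)|}.$$
So $h'(x)/h(x)=O(|x|)$. Since $L_+$ is bounded on $(-\infty,0]$, formula (1) gives $W(x)=O(|x|)$ as $x\to-\infty$. Therefore $\deg W\le1$. But $W\ge0$ on $\mathbb R$, so $W$ is constant.

As $W=PR$, the polynomial $R$ is constant. Thus $L$ is proportional to $\exp(\mu z+\alpha^2z^2/2)$ with $\alpha>0$, which identifies $\nu_++\nu_-$.

This measure has no atom at 0. Multiplied by $e^{\theta x}$ and normalized, it becomes $N(\mu+\alpha^2x,\alpha^2)$. The formula for $h$ follows. ∎

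The growth condition cannot be dropped. For $\nu_-=\delta_0$ and $\nu_+=\sum_{j\ge1}\delta_j/j!$, one gets the entire function $h(z)=1-\exp(-e^z)$.

## 3–THE NORMAL MODEL.

### 3.1 WEIGHTINGS AND PRIORS.

Let $X\sim N(\theta,1)$ and $c=0$. Other thresholds, other known variances and sample means reduce to this case by an affine change. Here
$$V_\Lambda(x)=\int\Phi(x-w)\,\Lambda(dw),\qquad \nu=e^{-\theta^2/2}\,\Pi.$$
Since $|\varphi(z-w)|\le e^{(\operatorname{Im}z)^2/2}$ for real $w$, the derivative $V_\Lambda'$ extends to an entire function of finite order. So does $V_\Lambda$, whatever the weighting.

We use the convention $N(a,0)=\delta_a$.

**Proposition 3.1.1**

> $V_\Lambda=h_\Pi$ if and only if there are $a\in\mathbb R$ and $s\ge0$ such that
> $$\Lambda=N(a,s^2),\qquad \Pi(d\theta)\propto\exp\big(-a\theta-s^2\theta^2/2\big)\,d\theta.$$

**Proof**

*I. Necessary condition.*

Apply Proposition 2.2.1 to the restrictions of $\nu$ to $(-\infty,0]$ and $(0,\infty)$. Then $\nu\propto N(\mu,\alpha^2)$, and $V_\Lambda$ is the distribution function of $N(a,\alpha^{-2})$ with $a=-\mu/\alpha^2$.

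By definition, $V_\Lambda$ is also the distribution function of $N(0,1)*\Lambda$. Dividing characteristic functions shows that $s^2=\alpha^{-2}-1\ge0$ and $\Lambda=N(a,s^2)$. Finally, $\Pi=e^{\theta^2/2}\nu$ has the stated density.

*II. Sufficient condition.*

The posterior is normal, with mean $(x-a)/(1+s^2)$ and variance $1/(1+s^2)$. Both sides of the equation therefore equal $\Phi\big((x-a)/\sqrt{1+s^2}\big)$. ∎

Both sides are real analytic, so it is enough that they agree on a set of observations having an accumulation point.

For proper priors no growth condition is needed. We can also decide when one and the same probability serves as both weighting and prior.

**Proposition 3.1.2**

> Let $\Pi$ be a probability.
>
> i) If $\Pi$ charges both hypotheses, then $h_\Pi$ extends to an entire function if and only if $\Pi$ is normal.
>
> ii) Let $\theta\sim\Pi$ and, given $\theta$, let $X\sim N(\theta,1)$. Then $h_\Pi(X)$ is uniform on $[0,1]$ if and only if $\Pi=N(0,1)$.

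**Proof**

If $\Pi$ charges both hypotheses, $L_+$ is strictly increasing. Hence $h_\Pi$ is continuous and strictly increasing.

i) Since $\theta x-\theta^2/2\le x^2/2$, we have $|L_\pm(z)|\le e^{|z|^2/2}$. If $h_\Pi$ is entire, it has finite order by (C). Proposition 2.2.1 shows that $\nu$ is proportional to a normal law. The finite measure $\Pi=e^{\theta^2/2}\nu$ is then normal. The converse follows from the formula in part II of the preceding proof.

ii) If $\Pi$ charges only one hypothesis, $h_\Pi$ is constant. Otherwise,
$$P\big(h_\Pi(X)\le h_\Pi(x)\big)=P(X\le x)=V_\Pi(x).$$
Thus $h_\Pi(X)$ is uniform if and only if $h_\Pi=V_\Pi$. By Proposition 3.1.1, this means that $s>0$ and
$$\Pi=N(a,s^2)=N(-a/s^2,\,1/s^2).$$
The only solution is $s=1$, $a=0$. ∎

The "if" part of ii) is Theorem 1 of [Zwe.]. The "only if" part is the conjecture stated just after it.

### 3.2 ADMISSIBLE VOTES.

Following [HwaC], regard a probability in favour of $\theta>0$ as an estimate of the indicator of that hypothesis.

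**Definition 3.2.1**

> The *risk* of a measurable function $g:\mathbb R\to[0,1]$ is
> $$\mathcal R(\theta,g)=E_\theta\big(g(X)-\mathbf 1_{\{\theta>0\}}\big)^2.$$
> The function $g$ is *admissible* if no other such function has a risk that is nowhere larger and somewhere smaller.

**Proposition 3.2.1**

> $V_\Lambda$ is admissible if and only if $\Lambda=N(a,s^2)$ for some $a\in\mathbb R$ and $s\ge0$.

**Proof**

*I. Necessary condition.*

The function $V_\Lambda$ is continuous, with values in $(0,1)$. If it is admissible, the lemma of the Annex writes it as $L_+/(L_++L_-)$. By Proposition 2.2.1 it is a normal distribution function. Dividing characteristic functions as before shows that $\Lambda$ is normal.

*II. Sufficient condition.*

Let $\Pi$ be the prior of Proposition 3.1.1. The integral $\int\mathcal R(\theta,V_\Lambda)\,\Pi(d\theta)$ is finite. For $s>0$ this holds because $\Pi$ is finite. For $s=0$ it follows from the bounds
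$$\mathcal R(\theta,V_\Lambda)\le\Phi\Big(\frac{\theta-a}{\sqrt2}\Big)\quad(\theta\le0),\qquad \mathcal R(\theta,V_\Lambda)\le\Phi\Big(\frac{a-\theta}{\sqrt2}\Big)\quad(\theta>0).$$
Since $V_\Lambda=h_\Pi$, every $g$ satisfies
$$\int\mathcal R(\theta,g)\,\Pi(d\theta)=\int\mathcal R(\theta,V_\Lambda)\,\Pi(d\theta)+\iint\big(g(x)-V_\Lambda(x)\big)^2\varphi(x-\theta)\,\Pi(d\theta)\,dx.$$
A function whose risk is nowhere larger must therefore equal $V_\Lambda$ almost everywhere. ∎

For example, each vote $\Phi(x-w)$ is admissible, but the average of two distinct ones is not. The weightings of Definition 4.3.2 of [Mor.] are carried by a single hypothesis. In the normal model they give admissible votes only when they are Dirac masses.

### 3.3 OTHER FAMILIES ON THE LINE.

We return to a general $q$ and an arbitrary threshold $c$.

**Proposition 3.3.1**

> Suppose that $q$ is the restriction to $\mathbb R$ of a quotient $q_1/q_2$ of entire functions of finite order, and that this quotient has no multiple pole. Suppose that $V_\Lambda=h_\Pi$ for some $\Lambda$, $\Pi$ and $c$.
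>
> Then $\nu$ is proportional to a nondegenerate normal law, so $\Theta=\mathbb R$. If moreover $q$ is entire, the model is a normal location model.

**Proof**

*I. The function $M(z)=\int e^{wz-k(w)}\Lambda(dw)$ is entire of finite order.*

Apply (D) to $q_1$ and the upper growth bound to $q_2$. There is an $N$ such that, for large $r$, the integrals of $q$ over $[r,r+1]$ and over $[-r-1,-r]$ are both at least $\frac12e^{-2(r+1)^N}$. Hence, for every $w\in\Theta$,
$$e^{k(w)}\ge\tfrac12\,e^{|w|r-2(r+1)^N}.$$
The integral defining $M$ therefore converges on $|z|\le r$, and is bounded there by $2e^{2(r+1)^N}$.

*II. Conclusion.*

The support of $q$ is $\mathbb R$, so $h_\Pi$ is a quotient of entire functions. On $\mathbb R$ we have $h_\Pi'=V_\Lambda'=qM$, and this identity extends to $\mathbb C$.

A pole of $h_\Pi$ would be a multiple pole of $h_\Pi'$, and $qM$ has none. So $h_\Pi$ is entire, and it has finite order by (C). Proposition 2.2.1 gives the first assertion. It also shows that $qM$ is a normal density.

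If $q$ is entire, it follows that $M$ has no zero. Thus $M$ is the exponential of a polynomial, whose degree is at most 2 by Marcinkiewicz's theorem. So $\log q$ is a polynomial of degree at most 2. As $q$ generates an exponential family on $\mathbb R$, it is proportional to a normal density. ∎

This applies, for instance, when $q$ is a finite mixture of normal densities or $q(x)=e^{-x^4}$.

It also applies to the generalized hyperbolic secant families $q(x)=\Gamma(r+ix)\Gamma(r-ix)$, $r>0$. Their parameter interval is bounded, so none of their weighted votes is a posterior probability.

Double poles must be excluded. For $q(x)=e^x/(1+e^x)^2$, the vote $F_0$ is the posterior probability of $\theta>0$ under the uniform prior on $\{-\frac12,\frac12\}$.

## 4–GAMMA MODELS.

### 4.1 ONE PAIR OF HYPOTHESES.

Let $X$ have density $\theta^px^{p-1}e^{-\theta x}/\Gamma(p)$ on $(0,\infty)$, with known shape $p>0$ and unknown rate $\theta>0$. Write $G_p$ for its distribution function when $\theta=1$.

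The natural statistic is $-X$, so it is convenient to work with the hypothesis $\theta\le c$. The weighted votes in its favour are the functions
$$H(x)=\int G_p(wx)\,\Lambda(dw).$$
Write $\hat\rho(x)=\int e^{-tx}\rho(dt)$ for a measure $\rho$ on $[0,\infty)$. Put $\nu=\theta^p\Pi$, and let $\nu_c$ be the restriction of $\nu$ to $(0,c]$. The posterior probability of $\theta\le c$ is
$$H_c=\hat\nu_c/\hat\nu.$$

By Bernstein's theorem, the completely monotone functions on $(0,\infty)$ are the finite transforms $\hat\rho$ of positive measures. They are closed under products and under finite pointwise limits (cf. [SchS], Chapter 1). Applying Bernstein's theorem to $x^{1-p}H'$ gives the following criterion.

- **(E)** A smooth function $H$ is a weighted vote if and only if $H(0+)=0$, $H(\infty)=1$, and $x^{1-p}H'(x)$ is completely monotone.

Indeed, if $x^{1-p}H'=\hat\rho$, the integrability of $H'$ forces $\rho\{0\}=0$. The weighting is then $\Lambda(dw)=\Gamma(p)w^{-p}\rho(dw)$.

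**Proposition 4.1.1**

> Fix $c>0$. Every weighted vote is the posterior probability of $\theta\le c$ under some prior if and only if $p\le1$.

**Proof**

*1st case: $p\le1$.*

Let $H$ be a weighted vote. Then $H'=x^{p-1}\cdot x^{1-p}H'$ is a product of completely monotone functions. By (E) for shape 1, we have $1-H=\hat\rho$ for a probability $\rho$ on $(0,\infty)$. Take
$$\nu=\delta_c*\sum_{j\ge0}\rho^{*j}.$$
Then $\nu_c=\delta_c$ and $\hat\nu(x)=e^{-cx}/H(x)$. The prior $\theta^{-p}\nu$ therefore gives $H_c=H$.

*2nd case: $p>1$.*

Suppose that $H$ is a posterior probability with $0<H<1$, and put $\ell=\log\big(H/(1-H)\big)$. Then
$$\ell'(x)=E(\theta\mid x,\ \theta>c)-E(\theta\mid x,\ \theta\le c).$$
The first term is nonincreasing in $x$, and the second lies in $[0,c]$. Hence
$$\ell'(y)\le\ell'(x)+c\qquad\text{for }x<y.\tag{2}$$

Now take the vote $H(x)=\varepsilon G_p(wx)+(1-\varepsilon)G_p(x)$. As $w\to\infty$, $\ell'(x)$ tends to
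$$\lambda_\varepsilon(x)=\frac{G_p'(x)}{\big(\varepsilon+(1-\varepsilon)G_p(x)\big)\big(1-G_p(x)\big)}.$$
Since $\lambda_0(y)\sim p/y$ as $y\to0$, we can choose $y$, and then $\varepsilon\in(0,1)$, so that $\lambda_\varepsilon(y)>c+1$. Since $p>1$, we have $\lambda_\varepsilon(0+)=0$, so we can choose $x<y$ with $\lambda_\varepsilon(x)<1$. For large $w$, this vote violates (2). ∎

### 4.2 ALL ONE-SIDED HYPOTHESES.

Morel builds a probability on $\Theta$ by choosing a weighting $\Lambda_c$ for each threshold $c$ in a compatible way (cf. [Mor.], §5.2). We now ask which posteriors arise from this construction. In the normal model, Proposition 3.1.1 has already given the answer.

**Definition 4.2.1**

> $\mathcal B_p$ is the set of smooth functions $\psi>0$ on $(0,\infty)$ such that $\psi(0+)=0$ and $x^{1-p}\psi'(x)$ is completely monotone.

These are generalized Bernstein functions. By [KouP], Corollary 1.7, each can be written as
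$$\psi(x)=x^p\,\hat\tau(x),\qquad \tau(dt)=b\,\delta_0(dt)+t^{p-1}\sigma(t)\,dt.\tag{3}$$
Here $b\ge0$, and $\sigma$ is nonincreasing and right-continuous on $(0,\infty)$, with $\sigma(\infty)=0$.

**Proposition 4.2.1**

> $H_c$ is a weighted vote for every $c>0$ if and only if the following two conditions hold.
>
> i) The function $\psi=1/\hat\nu$ belongs to $\mathcal B_p$.
>
> ii) With $\sigma$ as in (3), for every $c>0$ the function
> $$S_c(t)=\Gamma(p)\int_{(0,c]}(1-u/t)^{p-1}\,\sigma(t-u)\,\nu(du)$$
> is nonincreasing on $(c,\infty)$.
>
> When $p\le1$, condition ii) follows from i).
>
> The weighting $\Lambda_c$ is carried by $[c,\infty)$, and $\Lambda_c(t,\infty)=S_c(t)$ for $t>c$. The prior is necessarily improper.

**Proof**

*I. Condition i) is necessary.*

As $H_c$ is not zero, $0<\nu(0,c]<\infty$. Put $A_c=\hat\nu_c/\nu(0,c]$, so that $H_c=\nu(0,c]\,\psi A_c$. The condition $H_c(0+)=0$ gives $\psi(0+)=0$.

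We have $e^{-cx}\le A_c(x)\le1$ and $|A_c'(x)|\le c$. Hence, pointwise as $c\to0$,
$$\frac{x^{1-p}H_c'(x)}{\nu(0,c]}\longrightarrow x^{1-p}\psi'(x).$$
The left side is completely monotone by (E), so the limit is too.

*II. Given i), condition ii) is necessary and sufficient.*

By (3), $\hat\tau\hat\nu=x^{-p}$. Therefore $\tau*\nu$ has density $t^{p-1}/\Gamma(p)$.

The measure $\tau*\nu_c$ agrees with $\tau*\nu$ on $(0,c]$. On $(c,\infty)$ it has density $t^{p-1}S_c(t)/\Gamma(p)$. Setting $S_c=1$ on $(0,c]$, we obtain
$$H_c(x)=\frac{x^p}{\Gamma(p)}\int_0^\infty e^{-tx}\,t^{p-1}S_c(t)\,dt.$$
For any weighting, Fubini's theorem gives
$$\int G_p(wx)\,\Lambda(dw)=\frac{x^p}{\Gamma(p)}\int_0^\infty e^{-tx}\,t^{p-1}\Lambda(t,\infty)\,dt.$$
By uniqueness of Laplace transforms, $H_c$ is the vote weighted by $\Lambda$ if and only if $S_c(t)=\Lambda(t,\infty)$ almost everywhere.

By dominated convergence, $S_c$ is right-continuous on $(c,\infty)$ and tends to 0 at infinity. It is at most 1 because $\tau*\nu_c\le\tau*\nu$. So such a $\Lambda$ exists exactly when $S_c$ is nonincreasing on $(c,\infty)$, and it is then the stated one.

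*III. The remaining assertions.*

If $p\le1$, both nonnegative factors in the integrand of $S_c$ are nonincreasing in $t$. So ii) holds.

Finally, since $\hat\tau$ is nonincreasing,
$$\Pi(0,\infty)=\frac1{\Gamma(p)}\int_0^\infty x^{p-1}\hat\nu(x)\,dx=\frac1{\Gamma(p)}\int_0^\infty\frac{dx}{x\,\hat\tau(x)}=\infty.\qquad∎$$

For $p>1$ we have not simplified condition ii). For $p=1$ the answer has a probabilistic form.

A subordinator $(Y_t)$ is a nondecreasing Lévy process started at 0, here without killing. Its exponent $\psi$ is defined by $Ee^{-xY_t}=e^{-t\psi(x)}$. Its potential measure is $U(A)=\int_0^\infty P(Y_t\in A)\,dt$.

**Proposition 4.2.2**

> Let $p=1$. Then $H_c$ is a weighted vote for every $c>0$ if and only if $\theta\,\Pi(d\theta)$ is the potential measure of a strictly increasing subordinator $Y$.
>
> In that case $\Lambda_c$ is the law of $Y_{T_c}$, where $T_c=\inf\{t:Y_t>c\}$.

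**Proof**

The class $\mathcal B_1$ is the set of exponents of nonzero subordinators, and $\hat U=1/\psi$. In (3), $b$ is the drift and $\sigma$ is the tail of the Lévy measure (cf. [Ber.], Chapter III).

The measure $U$ has no atom at 0 exactly when $\psi$ is unbounded. This means that $Y$ is not compound Poisson, that is, $Y$ is strictly increasing. Proposition 4.2.1 now gives the equivalence.

For $t>c$, the first-passage formula (cf. [Ber.], Proposition III.2) reads
$$P(Y_{T_c}>t)=\int_{[0,c]}\sigma(t-u)\,U(du)=S_c(t).$$
This identifies $\Lambda_c$. ∎

### 4.3 EXAMPLES.

**EXAMPLE 1: unweighted votes.** Take $\psi(x)=x^p$. Then $\sigma=0$, $\Lambda_c=\delta_c$ and $\Pi\propto d\theta/\theta$. This is Lindley's solution, which also appears in Example 2 of [Mor.], §5.4. For $p=1$ it corresponds to the subordinator without jumps.

**EXAMPLE 2: power priors.** Take $\psi(x)=x^\alpha$ with $0<\alpha<p$. Then $\Pi\propto\theta^{\alpha-p-1}d\theta$ and $H_c(x)=G_\alpha(cx)$. A gamma variable of shape $\alpha$ is the product of one of shape $p$ and an independent variable $B$ of law $\mathrm{Beta}(\alpha,p-\alpha)$. Hence $\Lambda_c$ is the law of $c/B$. For $p=1$ this is the generalized arcsine law for the passage of a stable subordinator.

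**EXAMPLE 3: larger shapes.** For $p\ge1$ the function $x^{1-p}$ is completely monotone. By (E), every vote for shape 1 is also a vote for shape $p$. So every strictly increasing subordinator gives a prior $\theta^{-p}U(d\theta)$ whose posterior distribution function consists of weighted votes. These solutions form an infinite-dimensional family, whereas those of the normal model depend on two parameters.

## ANNEX.

The following lemma is a form of the complete class theorem of [HwaC]. We prove it in the form we need, which allows both measures to charge 0.

**Lemma**

> In the normal model, let $V:\mathbb R\to(0,1)$ be continuous and admissible. Then $V=L_+/(L_++L_-)$, where $L_\pm$ are the everywhere finite transforms of positive measures $\nu_+$ on $[0,\infty)$ and $\nu_-$ on $(-\infty,0]$.

**Proof**

*I. $V$ is a pointwise limit of posterior probabilities.*

Let $\mathcal D$ be the set of $[0,1]$-valued elements of $L^2(P_0)$. It is convex and weakly compact. Each function $\mathcal R(\theta,\cdot)$ is convex and norm-continuous on $\mathcal D$, hence weakly lower semicontinuous. Also, $\mathcal R(0,g)=\|g\|^2$.

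Enumerate the nonzero rationals as $\theta_1,\theta_2,\dots$ Let $g_n$ minimize $\|g\|^2$ over the $g\in\mathcal D$ that satisfy
$$\mathcal R(\theta_j,g)\le\mathcal R(\theta_j,V)+1/n,\qquad j\le n.$$
The function $V$ satisfies these constraints strictly. So $\|g_n\|\le\|V\|$, and the Lagrange multiplier theorem for convex programs applies (cf. [Lue.], §8.3). It gives $\lambda_j\ge0$ such that $g_n$ minimizes
$$\mathcal R(0,g)+\sum_{j\le n}\lambda_j\mathcal R(\theta_j,g)$$
on $\mathcal D$. Minimizing pointwise, we may take $g_n$ to be the posterior probability for the prior $\delta_0+\sum_{j\le n}\lambda_j\delta_{\theta_j}$.

A subsequence converges weakly to some $g\in\mathcal D$. We have $\mathcal R(\theta,g)\le\mathcal R(\theta,V)$ for every rational $\theta$. By continuity of the risks on each hypothesis, this holds for every $\theta$.

If $g\ne V$ in $L^2(P_0)$, strict convexity would make $(g+V)/2$ strictly better than $V$. So $g=V$. Together with $\|g_n\|\le\|V\|$, weak convergence then gives convergence in norm.

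A further subsequence converges almost everywhere. It converges everywhere, because the $g_n$ are nondecreasing and $V$ is continuous.

*II. Passage to the limit.*

Write $g_n=L_+^n/L^n$, where $L^n=L_+^n+L_-^n$ and $L_\pm^n$ are the transforms of measures $\nu_\pm^n$. Normalize so that $L^n(0)=1$.

We have $L_-^n(x)\le1$ for $x\ge0$, and $L_+^n(x)\le1$ for $x\le0$. So, for each fixed $x$ and all large $n$,
$$L^n(x)\le\max\Big\{\frac1{g_n(x)},\ \frac1{1-g_n(x)}\Big\}.$$
Since $0<V(x)<1$, the sequence $L^n(x)$ is bounded for every $x$.

The measures $\nu_\pm^n$ are therefore tight, and each function $e^{\theta x}$ is uniformly integrable with respect to them. Along a subsequence they converge weakly to measures $\nu_\pm$ on the two closed half-lines, of total mass 1. Moreover $L_\pm^n(x)\to L_\pm(x)<\infty$ for every $x$. Hence $V=L_+/(L_++L_-)$. ∎
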